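# Can an anharmonic trap be moved from equilibrium to equilibrium in finite time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an overdamped particle on the line, controlled only through the centre of a rigid trap. Among smooth, confining, symmetric traps whose stiffness is monotone in the distance from the centre, we show that only harmonic ones can be moved from equilibrium to equilibrium in finite time. In all the others, every motion leaves the distribution strictly too narrow or strictly too wide. For symmetric stiffening polynomial traps of degree $p\ge4$ and a fixed nonzero displacement, we determine the least attainable error up to constant factors. For durations $T\ge1$ and a sufficiently large speed limit $V$ and work budget $W$, it is $e^{-\mu_2T}(V^{-1/p}+W^{-1/(p-1)})$, where $\mu_2$ is the second relaxation rate. The obstruction is nevertheless unstable. In any confining polynomial trap of degree at least four, an arbitrarily small change of the force permits exact transport, at finite speed, over any distance in any time.

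## 1. Introduction

A colloid carried by a moving trap is a basic model of finite-time thermodynamics. It serves to study both transitions at minimum work [2] and swift equilibration, in which a system must be exactly in equilibrium when the driving stops [3, 4].

Muratore-Ginanneschi and Sanders [1] recently argued that these two notions can be told apart only if the velocity of the trap is subject to a speed limit. For a Gaussian trap displaced by $\ell$ in time $T$, they find that the two problems merge when the limit is lifted, at the finite cost $\ell^2/T$. They point out that the calculation relies on the linearity of the drift.

Linearity matters even before any optimisation. In a Gaussian trap, equilibrium is one condition: the mean position must equal the trap centre. In any other trap it is a condition on a whole density, and there is still only one control.

Does a transition between equilibria then exist at all? If it does not, how much speed and work does it take to approximate one?

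The purpose of this note is to answer these questions for a natural class of traps. The main point is that moving a symmetric trap of monotone stiffness changes the width of the distribution in a direction that does not depend on the motion. No later motion can undo the change (Theorem 1). For stiffening polynomial traps this mechanism determines the best possible accuracy (Theorem 2). In a quartic trap, for example, a small error $\varepsilon$ at a fixed time requires speed of order $\varepsilon^{-4}$ and work of order $\varepsilon^{-3}$. An arbitrarily small, suitably chosen asymmetry restores exact transport (Theorem 3).

It is well known that any trap can be transported exactly if an independent uniform force is also available [4, 5]. With limited control, minimum work protocols for anharmonic potentials have been computed without a terminal equilibrium condition [6]. Alabau-Boussouira, Cannarsa and Urbani [7, 8] proved local exact controllability of parabolic equations, including Fokker–Planck equations on an interval, when a scalar control couples to every mode.

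In a symmetric trap half of these couplings vanish, but this alone decides nothing. A quantum particle in a moving box has the same degeneracy and can still be steered between eigenstates [9]. Beauchard and Marbach [10] construct a parabolic system in which all the modes of one parity are recovered at second order. They also establish quadratic obstructions, which are the closest precedent for Theorem 1 known to us. Those obstructions concern small controls and short times. Ours has neither restriction.

Our stiffening traps form the class for which Ellis, Monroe and Newman proved the GHS inequality [11], which implies that a constant force reduces the equilibrium variance. Theorem 1 is a dynamical counterpart. Its proof combines the Gaussian quantile transform in Borell's proof of Ehrhard's inequality [12] with the two-point maximum principle of Andrews and Clutterbuck [13]. Equality cases were treated by a degenerate strong maximum principle in [14].

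## 2. The moving trap

In non-dimensional units, the dynamics is
$$
\mathrm dq_t=-U'(q_t-\lambda_t)\,\mathrm dt+\sqrt2\,\mathrm dw_t ,\qquad q_0\sim\pi=e^{-U},\qquad \int\pi=1 . \tag{1}
$$
We write $\rho_t$ for the density of $q_t$, set $\rho_t=\pi$ for $t\le0$, and let $\pi_\ell=\pi(\cdot-\ell)$. A *protocol* is a left-continuous function $\lambda$ on $(-\infty,T]$ that vanishes for $t\le0$ and is Lipschitz between finitely many jumps. This includes the protocols of both [1] and [2].

In all our traps $U''$ is bounded below, so (1) does not explode. For smooth $U$, the density is positive, and the distribution function $F(t,x)$ and its $x$-derivatives are continuous. Moreover
$$
\partial_tF=F_{xx}+U'(x-\lambda_t)F_x , \tag{2}
$$
with a left time derivative at jumps. We denote the distribution function of $\pi$ by $F_*$.

We call a trap *almost polynomial* if $U'$ differs by a compactly supported $C^2$ function from the derivative of a confining polynomial of degree $p\ge4$. We use two standard facts about such traps.

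First, the mean work of a Lipschitz protocol obeys the entropy balance [15]
$$
\mathcal W=-\int_0^T\dot\lambda_t\operatorname E U'(q_t-\lambda_t)\,\mathrm dt
=\int\rho_T\ln\frac{\rho_T}{\pi_{\lambda_T}}+\int_0^T\!\!\int\frac{j_t^2}{\rho_t},\qquad j_t=-\partial_tF. \tag{3}
$$

Second, $-L=-\partial_x^2+U'\partial_x$ has simple eigenvalues $0=\mu_0<\mu_1<\dots$ in $L^2(\pi)$. The normalised eigenfunction $\phi_n$ has $n$ simple zeros. Writing $\|\cdot\|$ for the norm of $L^2(\pi)$, we have
$$
\|e^{tL}f\|_\infty+\|\partial_xe^{tL}f\|_\infty\le C_t\|f\|,\qquad t>0 . \tag{4}
$$
The first bound is ultracontractivity, valid when $U''$ is bounded below and $xU'(x)\ge c|x|^p-C$ with $p>2$ [16]. The second follows from the first and the local reverse Poincaré inequality [17, §4.7]. In particular, $\phi_n$ and $\phi_n'$ are bounded.

## 3. Moving a symmetric trap changes the width of the distribution

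Let $U$ be smooth and even, with $U''$ monotone and not constant on $[0,\infty)$. We call the trap *stiffening* ($\sigma=1$) if $U''$ is nondecreasing there, and *softening* ($\sigma=-1$) otherwise. The quartic well and the double well $x^4-x^2$ are stiffening, whereas $\sqrt{1+x^2}$ is softening. A softening trap is convex, because $e^{-U}$ is integrable.

**Theorem 1.** *Consider a stiffening or softening trap and any protocol that is not identically zero. For every $\alpha\in(\frac12,1)$, the distance between the $\alpha$ and $1-\alpha$ quantiles of $\rho_T$ is strictly smaller than in equilibrium if the trap is stiffening, and strictly larger if it is softening. In particular, $\rho_T$ is not a translate of $\pi$.*

By contrast, for $U'(x)=x$ the protocol $\lambda_t=x_t+\dot x_t$ connects equilibria whenever the smooth path $x_t$ runs from $0$ to $\ell$ with zero end velocities.

### 3.1. A two-point inequality

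Let $\Phi$ be the standard Gaussian distribution function, and put $h=\Phi^{-1}(F)$ and $g=\Phi^{-1}(F_*)$. Equation (2) becomes
$$
\partial_th=h_{xx}-h\,h_x^2+U'(x-\lambda_t)h_x . \tag{5}
$$
The odd increasing function $g$ is a stationary solution for $\lambda=0$.

We compare the points $m\pm y$, with $y\ge0$. When their midpoint is at distance $r$ from the trap centre, the excess force pushing them together is
$$
\Delta(r,y)=\tfrac12\big(U'(r+y)-U'(r-y)\big)-U'(y).
$$
This function is even in $r$ and vanishes at $r=0$. For $r\ge0$ we have $2\partial_r\Delta=U''(r+y)-U''(|r-y|)$. Hence $\sigma\Delta$ is nonnegative and nondecreasing in $|r|$. It is strictly positive if $r\ne0$, $y>0$ and $U'''(y)\neq0$.

For a comparison profile $\gamma(t,y)$, define
$$
Z_\gamma=\frac{h(t,m+y)-h(t,m-y)}2-\gamma,\qquad 
N_\gamma=\partial_t\gamma-\gamma_{yy}+\gamma\gamma_y^2-U'(y)\gamma_y .
$$
At a critical point of $Z_\gamma$ in $(m,y)$ we have $h_x(t,m\pm y)=\gamma_y$. There, (5) gives
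$$
\partial_tZ_\gamma=\partial_y^2Z_\gamma-\gamma_y^2Z_\gamma+\gamma_y\Delta(m-\lambda_t,y)-N_\gamma . \tag{6}
$$
The protocol enters only through a term of known sign. In Appendix A we deduce the following maximum principle.

**Lemma 1.** *Let $\gamma$ be $C^{1,2}$, with $\gamma_y>0$ and $\gamma=g$ outside a compact subset of $(-\infty,T]\times(0,\infty)$. Let $K$ be a compact, possibly empty, set of points $(t,m,y)$ on which $\sigma Z_\gamma>0$. If $\sigma(\gamma_y\Delta(m-\lambda_t,y)-N_\gamma)\ge0$ outside $K$, then $\sigma Z_\gamma\ge0$ everywhere.*

Taking $\gamma=g$ and $K=\emptyset$, we obtain for every protocol
$$
\sigma Z_g=\sigma\left(\frac{h(t,m+y)-h(t,m-y)}2-g(y)\right)\ge0 . \tag{7}
$$

### 3.2. Any motion breaks the equality

Fix an open interval $I\subset(0,\infty)$ on which $U'''\ne0$. Let $t_*<T$ be the last time up to which $\lambda$ vanishes identically, and let $\lambda$ be Lipschitz on $(t_*,t^*)$, where $t^*\le T$. We claim that
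$$
\sigma Z_g(t_0,\lambda_{t_0},y_0)>0\quad\text{for some }(t_0,y_0)\in(t_*,t^*)\times I. \tag{8}
$$

Otherwise all these points are minima of $\sigma Z_g$. Then $h_x(t,\lambda_t+y)=g'(y)$ on $I$, so $h(t,\lambda_t+y)=g(y)+a_t$ with $a$ Lipschitz. Inserting this in (5) gives, for almost every $t$,
$$
\dot a_t-\dot\lambda_t\,g'(y)+a_t\,g'(y)^2=0,\qquad y\in I .
$$
If $g'$ were constant on $I$, then $U'=gg'$ would be affine there. Hence $g'$ takes infinitely many values, and $a_t=\dot\lambda_t=0$. Thus $\lambda$ equals a constant $\bar\lambda$ on $(t_*,t^*)$. Letting $t\downarrow t_*$ gives $g(\bar\lambda+y)=g(y)$, so $\bar\lambda=0$. This contradicts the definition of $t_*$.

### 3.3. Equality is never restored

By (8), there is $r>0$ such that $\sigma Z_g>0$ on the compact set
$$
K=\{(t,m,y):(t,y)\in Q,\ |m-\lambda_t|\le r\},
$$
where $Q=[t_0-r,t_0+r]\times[y_0-r,y_0+r]\subset(t_*,t^*)\times I$.

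Given $y_1>0$, choose a smooth positive curve $\xi_t$ with $\xi_t=y_0$ for $t\le t_0$ and $\xi_T=y_1$. Take $0<s<\min(r,\min\xi)$ and a smooth cutoff $\zeta$ equal to $0$ for $t\le t_0-r$ and to $1$ for $t\ge t_0$. Set
$$
\theta=\zeta(t)e^{-Mt}\omega^3,\qquad \omega=\big(s^2-(y-\xi_t)^2\big)_+ .
$$
For $t\ge t_0$ and $M$ large,
$$
\partial_t\theta-\theta_{yy}-U'\theta_y\le e^{-Mt}\omega\,(-M\omega^2+C\omega-24s^2)\le0 .
$$

Now let $\gamma=\Phi^{-1}(F_*+\sigma\delta\theta)$ with $\delta>0$ small. Then
$$
\sigma N_\gamma=\delta\,(\partial_t\theta-\theta_{yy}-U'\theta_y)/\Phi'(\gamma)
$$
is nonpositive outside $Q$ and $O(\delta)$ on $Q$. For $(t,y)\in Q$ and $|m-\lambda_t|>r$, the term $\sigma\gamma_y\Delta$ has a positive lower bound independent of small $\delta$. Also $\sigma Z_\gamma>0$ on $K$ for small $\delta$. Lemma 1 therefore gives
$$
\sigma Z_g(T,m,y_1)\ge\sigma\big(\gamma(T,y_1)-g(y_1)\big)>0\qquad\text{for all }m .
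$$
Choosing $m\pm y_1$ to be the two quantiles of $\rho_T$, we get $\sigma(\Phi^{-1}(\alpha)-g(y_1))>0$. This is $\sigma(F_*^{-1}(\alpha)-y_1)>0$, which proves Theorem 1. ∎

## 4. Speed limits, work and accuracy

We now ask how close to equilibrium one can get. Fix $\ell>0$. Let $\mathcal E(T,V,W)$ be the infimum of $\|\rho_T-\pi_\ell\|_{L^1}$ over Lipschitz protocols satisfying
$$
\lambda_T=\ell,\qquad|\dot\lambda_t|\le V,\qquad\mathcal W\le W .
$$
In this section, unless indicated by a subscript, constants depend only on $U$ and $\ell$.

**Theorem 2.** *Let $U$ be an even stiffening polynomial of degree $p\ge4$. There are $c,C,V_0>0$ such that, for all $T\ge1$ and $V,W\in[V_0,\infty]$,*
$$
c\left(V^{-1/p}+W^{-1/(p-1)}\right)\le e^{\mu_2T}\,\mathcal E(T,V,W)\le C\left(V^{-1/p}+W^{-1/(p-1)}\right).
$$

### 4.1. A quantity that no protocol can decrease

We measure the tails of the distribution by the translation-invariant function
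$$
G(t,y)=\max_m\sqrt{F(t,m-y)\big(1-F(t,m+y)\big)} .
$$
Let $m(t,y)$ be the smallest maximiser, and write $h(t,m(t,y)\pm y)=\bar h\pm s$. By (7), $s\ge g(y)$. Since $\ln\Phi$ is concave and increasing,
$$
G=\sqrt{\Phi(\bar h-s)\,\Phi(-\bar h-s)}\le\Phi(-s)\le 1-F_*(y). \tag{9}
$$
The deficit $u=1-F_*-G$ is therefore nonnegative. It vanishes at $y=0$ and at $t=0$.

The eigenfunction $\phi_2$ is even, and we choose $\phi_2(0)<0$. Put $\psi=\phi_2'$. We have $(\psi\pi)'=-\mu_2\phi_2\pi$, and $\phi_2$ has one positive zero. It follows that $\psi>0$ on $(0,\infty)$, with $\psi(0)=0$ and $\psi'(0)>0$. By (4), $\psi$ is bounded and integrable. Define
$$
J(t)=\int_0^\infty u\,\psi\,\mathrm dy,\qquad 
D(t)=\int_0^\infty\Delta\big(m(t,y)-\lambda_t,y\big)\,|G_y|\,\psi\,\mathrm dy\ge0 .
$$
The next two lemmas are proved in Appendix B.

**Lemma 2.** *For $0\le t_1\le t_2\le T$,*
$$
e^{\mu_2t_2}J(t_2)-e^{\mu_2t_1}J(t_1)\ge\int_{t_1}^{t_2}e^{\mu_2t}D(t)\,\mathrm dt .
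$$

**Lemma 3.** *If $J(t)\le\eta^{12}$ with $\eta>0$ small enough, then $u(t,y)\le C\eta^4$ and $|m(t,y)-m(t,0)|\le C\eta$ for $0\le y\le3$. Moreover $|F(t,m(t,0)+y)-F_*(y)|\le C\eta$ for $|y|\le2$.*

### 4.2. The lower bound

Take an admissible protocol with final error $\varepsilon$, and set $\kappa=e^{\mu_2T}\varepsilon$. Using $m=\ell$ in the definition of $G$ gives $u(T,y)\le\varepsilon$. Lemma 2 then yields
$$
J(t)\le C\kappa e^{-\mu_2t},\qquad\int_0^Te^{\mu_2t}D(t)\,\mathrm dt\le C\kappa . \tag{10}
$$
We may assume that $\kappa$ is smaller than any fixed constant, since otherwise the bound is immediate for $V,W\ge1$. Lemma 3 then applies at all times, with $\eta_t=C(\kappa e^{-\mu_2t})^{1/12}$. An accurate protocol must thus keep the distribution close to its equilibrium shape throughout.

To follow its position, fix a smooth even probability density $\chi$ supported in $[-1,1]$. Define the centre $x_t$ and the lag $r_t$ by
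$$
\int\chi(y)F(t,x_t+y)\,\mathrm dy=\tfrac12,\qquad r_t=\lambda_t-x_t .
$$
Then $x_0=0$, $|x_T-\ell|\le C\kappa$ and $|x_t-m(t,0)|\le C\eta_t$. Differentiating the definition gives
$$
\dot x_t\int\chi(y)\rho_t(x_t+y)\,\mathrm dy=\int\chi(y)j_t(x_t+y)\,\mathrm dy
=\int\big[\chi'(y)-\chi(y)U'(y-r_t)\big]\rho_t(x_t+y)\,\mathrm dy. \tag{11}
$$
After an integration by parts, Lemma 3 lets us replace $\rho_t(x_t+\cdot)$ by $\pi$ in the first and last integrals. We find
$$
\dot x_t=A(r_t)+O\big(\eta_t(1+|r_t|^{p-1})\big),\qquad 
A(r)=\frac{\int\chi(y)\pi(y)\,[U'(y)-U'(y-r)]\,\mathrm dy}{\int\chi\pi}.
$$
The polynomial $A$ vanishes at $0$ and has the same leading term as $U'$. Hence there is a constant $\bar r\ge1$ with the following property. On $S=\{t:|r_t|>\bar r\}$, the velocity $\dot x_t$ has the sign of $r_t$ and $|\dot x_t|\asymp|r_t|^{p-1}$. Outside $S$, $|\dot x_t|\le C(\eta_t+|r_t|)$.

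The Cauchy–Schwarz inequality in (11), together with (3), also gives
$$
\int_0^T\dot x_t^2\,\mathrm dt\le C\,\mathcal W. \tag{12}
$$

Choose a compact interval in $(0,1)$ on which $U'''>0$. For $y$ in it, $\Delta(r,y)\ge c(r^2+|r|^{p-2})$. The integral of $|G_y|$ over this interval is bounded below, because $u$ is small. Lemma 3 therefore gives
$$
D(t)\ge c\,(\tilde r_t^{\,2}+\tilde r_t^{\,p-2}),\qquad\tilde r_t=(|r_t|-C\eta_t)_+ .
$$
By (10) and Cauchy–Schwarz, $\int_0^T\tilde r_t\,\mathrm dt\le C\sqrt\kappa$. Also $\int_0^T\eta_t\,\mathrm dt\le C\kappa^{1/12}$. So the centre travels at most $C\kappa^{1/12}$ outside $S$, and for small $\kappa$,
$$
\int_S|\dot x_t|\,\mathrm dt\ge\frac\ell2,\qquad\int_S|r_t|^{p-2}\,\mathrm dt\le C\kappa . \tag{13}
$$

*Speed.* By (13), $R=\max|r_t|\ge c/\kappa\ge2\bar r$. On $S$ the centre moves towards the trap, so $|r_t|$ grows at rate at most $V$. Starting from $0$, it spends a time at least $R/(2V)$ in $[R/2,R]$. Hence $R^{p-1}/V\le C\kappa$, which gives $\kappa\ge cV^{-1/p}$.

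*Work.* By Hölder's inequality, (12) and (13),
$$
\frac\ell2\le\Big(\int_S|\dot x_t|^{\frac{p-2}{p-1}}\Big)^{\frac{p-1}p}\Big(\int_S\dot x_t^2\Big)^{\frac1p}\le C\kappa^{\frac{p-1}p}\,\mathcal W^{\frac1p}.
$$
Thus $\kappa\ge cW^{-1/(p-1)}$, and the lower bound follows.

### 4.3. A protocol of optimal order

A distant polynomial trap exerts an almost uniform force. This suggests sending the trap far beyond the target and bringing it back at once. The construction applies to every almost polynomial trap.

For large $R$, let $\Lambda$ interpolate linearly between the values $0,R,\ell$ at $0,\frac12,1$. For $s\in[\ell/2,2\ell]$, define $\tau\asymp R^{1-p}$ by $-\tau\int_0^1U'(-\Lambda)=s$. Put $\lambda_t=\Lambda(t/\tau)$ up to time $\tau$, and $\lambda_t=\ell$ afterwards. Then $|\dot\lambda_t|\le CR^p$.

The non-uniform part of the force, $e_t=U'(q_t-\lambda_t)-U'(-\lambda_t)$, satisfies
$$
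q_te_t\ge-Cq_t^2,\qquad|e_t|\le CR^{p-2}(1+|q_t|^{p-1}).
$$
Since $\int_0^\tau|U'(-\lambda_t)|\,\mathrm dt\le C$, Itô's formula and Gronwall's lemma bound each moment of $q_t$ on $[0,\tau]$ uniformly in $R$ and $s$. Therefore
$$
\operatorname E|q_\tau-q_0-s|\le C(\tau R^{p-2}+\sqrt\tau)\le C/R, \tag{14}
$$
$$
\mathcal W=U(-\ell)-U(0)-\int_0^\tau\dot\lambda_t\operatorname Ee_t\,\mathrm dt\le CR^{p-1}.
$$
By (4), (14) and duality, for every $t>0$,
$$
\big\|\rho_{\tau+t}(\cdot+\ell)/\pi-1\big\|\le C_t\big(|s-\ell|+1/R\big). \tag{15}
$$

Finally we tune $s$ to cancel the slowest mode, an idea familiar from Mpemba-type protocols [18]. The identity $(\phi_1'\pi)'=-\mu_1\phi_1\pi$ shows that $\phi_1'$ has a strict sign. So $s\mapsto\operatorname E\phi_1(q_0+s-\ell)$ has a simple zero at $\ell$. By (14), the continuous function $s\mapsto\operatorname E\phi_1(q_\tau-\ell)$ differs from it by $O(1/R)$, and hence vanishes at some $s=\ell+O(1/R)$.

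For this $s$, the norm in (15) decays at rate at least $\mu_2$. Using (15) at $t=\frac12$, with $\tau\le\frac12$, we get $\|\rho_T-\pi_\ell\|_{L^1}\le CR^{-1}e^{-\mu_2T}$. We now take $R=c\min(V^{1/p},W^{1/(p-1)})$, or let $R\to\infty$ if $V=W=\infty$. This proves Theorem 2. ∎

## 5. Removing the obstruction

To first order, the velocity of the trap acts on the $n$-th mode through the coupling
$$
b_n=\int\phi_n'\,\pi=\int U'\phi_n\,\pi .
$$
In a symmetric trap $b_n=0$ for every even $n$. A small change of the force can switch on all these couplings.

**Theorem 3.** *Let $U$ be a confining polynomial of degree $p\ge4$, and let $k\ge2$ and $\epsilon>0$. There is a compactly supported $\vartheta$ with $\|\vartheta\|_{C^k}<\epsilon$ such that the trap defined by $\tilde U'=U'+\vartheta$ has the following property. For every $\ell\in\mathbb R$ and $T>0$, some Lipschitz protocol with $\lambda_T=\ell$ carries its equilibrium $\tilde\pi$ exactly to $\tilde\pi_\ell$ in time $T$.*

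The proof uses two lemmas, established in Appendices C and D. The second adapts the moment method [19] and the quadratic iteration of [7, 8] to eigenvalues that grow more slowly than $n^2$.

**Lemma 4.** *One can choose $\vartheta$ so that the perturbed trap satisfies, for all $n\ge1$,*
$$
\mu_n\ge cn^{3/2},\qquad\mu_{n}-\mu_{n-1}\ge c,\qquad|b_n|\ge e^{-C\mu_n^{3/4}}. \tag{16}
$$

**Lemma 5.** *Suppose that an almost polynomial trap satisfies (16), and let $T'>0$. Any density $\rho$ with $\|\rho/\pi-1\|$ small enough, depending on $T'$, can be steered exactly to $\pi$ in time $T'$, with $|\dot\lambda_t|\le1$ and zero net displacement of the trap.*

To prove Theorem 3, we may assume $\ell>0$ by reflection. Apply the protocol of Section 4.3 with $s=\ell$ and $\tau\le T/4$. By (15), the deviation from equilibrium at time $T/2$ is at most $C_T/R$. For $R$ large, Lemma 5 removes it in the remaining time. ∎

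## 6. Conclusions

Among smooth symmetric traps of monotone stiffness, the swift equilibration problem of [1] has a solution only in the harmonic case. For stiffening polynomial traps we can draw three further conclusions.

**(i)** Lifting the speed limit does not lead to a transition of finite cost. Without constraints, the infimum of the error is zero but is not attained. The work needed for an error $\varepsilon$ diverges as $(\varepsilon e^{\mu_2T})^{-(p-1)}$, and the speed as $(\varepsilon e^{\mu_2T})^{-p}$.

**(ii)** With a large but finite speed limit or work budget, control of the centre improves the relaxation rate from $\mu_1$ to $\mu_2$, and no further.

**(iii)** The existence of an exact transition is sensitive to arbitrarily small changes of the trap.

Our results do not cover symmetric traps of non-monotone stiffness, the optimal error in softening traps, or higher dimensions.

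## Appendix A. The maximum principle

We prove Lemma 1. For small $\epsilon>0$, the function $F^\epsilon=\frac12+(1+\sigma\epsilon)(F-\frac12)$ solves (2). Hence $h^\epsilon=\Phi^{-1}(F^\epsilon)$ solves (5) where $0<F^\epsilon<1$, and $h^\epsilon\to h$ locally uniformly. Define $Z^\epsilon$ as $Z_\gamma$, with $h^\epsilon$ in place of $h$.

If the lemma fails, then for small $\epsilon$ the function $\sigma Z^\epsilon$ is negative somewhere and positive on $K$. We check that it attains its infimum. It is independent of $t$ at sufficiently negative times, so we may keep $t$ in a compact interval along a minimising sequence.

- If $\sigma=1$, the domain of $Z^\epsilon$ is then bounded. Since $Z^\epsilon\ge-\gamma$, the sequence stays away from $y=0$. At every other boundary point of the spatial domain, $Z^\epsilon\to+\infty$.
- If $\sigma=-1$, then $h^\epsilon$ is bounded and has constant limits as $x\to\pm\infty$, uniformly in $t$. Since $\gamma\to\infty$ with $y$, the variable $y$ stays bounded. Since $\gamma\ge0$, so does $m$.

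A negative minimum thus exists, with $y>0$ and outside $K$. There $\sigma\partial_tZ^\epsilon\le0$, $\sigma\partial_y^2Z^\epsilon\ge0$ and $-\sigma\gamma_y^2Z^\epsilon>0$. This contradicts (6). ∎

## Appendix B. Evolution and stability of the tail deficit

### B.1. Proof of Lemma 2

Locally in $(t,y)$, the maximisers defining $G$ lie in a compact set. Hence $G$ is locally Lipschitz and locally semiconvex in $y$.

Fix $(t,y)$, and let $\tilde G$ be the expression under the maximum with $m=m(t,y)$ frozen. Both $A=\ln F$ and $B=\ln(1-F)$ solve $\partial_tA=A_{xx}+A_x^2+U'(x-\lambda_t)A_x$. Optimality of $m$ gives $A_x(m-y)=-B_x(m+y)=:\nu>0$. At the chosen point, therefore,
$$
\frac{\tilde G_y}{\tilde G}=-\nu,\qquad\frac{\tilde G_{yy}}{\tilde G}=\frac{A_{xx}+B_{xx}}2+\nu^2,\qquad
\partial_t\tilde G=\tilde G_{yy}+\big(U'(y)+\Delta\big)\tilde G_y .
$$
The function $\tilde G$ touches $G$ from below. At almost every point their first derivatives agree and $G_{yy}\ge\tilde G_{yy}$. By semiconvexity, the singular part of $G_{yy}$ is nonnegative. Since $F_*''+U'F_*'=0$, we obtain for almost every $t$ the inequality of measures in $y$
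$$
\partial_tu\ge u_{yy}+U'u_y+\Delta\,|G_y| .
$$

Multiply by $e^{\mu_2t}\psi$ and by a cutoff at large $y$, and integrate by parts. The boundary terms at $y=0$ vanish because $u=\psi=0$ there. The cutoff errors tend to zero because $0\le u\le1-F_*$, while $\psi$, $\psi'$ and $U'$ grow at most polynomially. The identity $\psi''-(U'\psi)'=-\mu_2\psi$ gives the lemma. ∎

### B.2. Proof of Lemma 3

We omit $t$. The function $G$ is nonincreasing and $F_*$ is Lipschitz. So if $u(y_0)=\delta$ with $y_0\le3$, then $u\ge\delta/2$ on $[y_0,y_0+c\delta]$. As $\psi\ge cy$ on $[0,4]$, this forces $J\ge c\delta^3$. Thus $u\le C\eta^4$ on $[0,3]$.

In particular $G$ is bounded below there, so $\bar h$ and $s$ in (9) are bounded. On bounded sets, $\ln\Phi$ is uniformly concave and has derivative bounded below. Hence (9) gives $\bar h^2+s-g(y)\le C\eta^4$, and so
$$
|h(m(y)\pm y)\mp g(y)|\le C\eta^2,\qquad0\le y\le3 . \tag{17}
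$$

Take $y,\tilde y\in[0,3]$ with $|y-\tilde y|\le\eta$, labelled so that $m(\tilde y)\ge m(y)$. Apply (7) to the points $m(y)-y$ and $m(\tilde y)+\tilde y$. With (17), we get
$$
g\Big(\frac{y+\tilde y}2+\frac{m(\tilde y)-m(y)}2\Big)\le\frac{g(y)+g(\tilde y)}2+C\eta^2\le g\Big(\frac{y+\tilde y}2\Big)+C\eta^2 .
$$
Therefore $|m(\tilde y)-m(y)|\le C\eta^2$. Summing $O(1/\eta)$ such increments gives $|m(y)-m(0)|\le C\eta$. The last assertion follows from this bound, (17), and the monotonicity of $F$. ∎

## Appendix C. Coupling all the modes

We prove Lemma 4. The functions $\Psi_n=\phi_n\sqrt\pi$ are the normalised eigenfunctions of $-\partial_x^2+Y$, where $Y=U'^2/4-U''/2$. For a confining polynomial $Y$ of degree $2p-2\ge6$, the Bohr–Sommerfeld asymptotics give $\mu_n\asymp n^{2-2/p}$ and $\mu_{n+1}-\mu_n\to\infty$ [20].

Choose $a>0$ with $Y'(x)\operatorname{sgn}x\ge1$ for $|x|\ge a$. Consider perturbations $\vartheta$ supported in $[-a,a]$ with $\|\vartheta\|_{C^k}\le\epsilon$. From now on, $U$ includes the perturbation. Such perturbations change $Y$ uniformly by $O(\epsilon)$. After decreasing $\epsilon$, the first two bounds in (16), and $\mu_n\le Cn^2$, hold uniformly in $\vartheta$.

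By the uniform gap, $\Psi_n\in L^2(\mathrm dx)$ is, up to sign, a Lipschitz function of $\vartheta$, uniformly in $n$. Since $b_n=\int\Psi_nU'\sqrt\pi$, there is $C_1\ge1$ with
$$
\big|\,|b_n(\tilde\vartheta)|-|b_n(\vartheta)|\,\big|\le C_1\|\tilde\vartheta-\vartheta\|_{C^k}\qquad\text{for all }n. \tag{18}
$$

**One mode.** We claim that there is $M>0$ with the following property. Given $\vartheta$, $n\ge1$ and $0<\delta\le\epsilon-\|\vartheta\|_{C^k}$, some $\tilde\vartheta$ satisfies
$$
\|\tilde\vartheta-\vartheta\|_{C^k}\le\delta,\qquad|b_n(\tilde\vartheta)|\ge\delta(n+1)^{-M}. \tag{19}
$$

The function $H=\Psi_n'^2+(\mu_n-Y)\Psi_n^2$ vanishes at infinity and satisfies $H'=-Y'\Psi_n^2$. Hence
$$
1\le H(a)+H(-a)+\int_{-a}^a\Psi_n^2 .
$$
On $[-a,a]$, the eigenvalue equation and interpolation give $\max|\Psi_n'|\le Cn\max|\Psi_n|$. It follows that $\max|\Psi_n|\ge c/n$ there, and that $|\Psi_n|$ exceeds half this maximum on an interval $I_n\subset[-a,a]$ of length $c/n$. Normalisation then also bounds the maximum by $C\sqrt n$.

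The function $X=\phi_n'\pi$ satisfies
$$
X'=-\mu_n\phi_n\pi,\qquad X''+U'X'+\mu_nX=0,\qquad\int X=b_n .
$$
On $I_n$ we have $|X'|\ge c/n$, and the derivatives of $X$ up to order $k+1$ are bounded by powers of $n+1$. Let $\beta$ be a fixed smooth bump rescaled to $I_n$, with $\int\beta=1$. Set
$$
\tilde X=X+z\beta,\qquad\tilde\vartheta=\vartheta-z\,\frac{\beta''+U'\beta'+\mu_n\beta}{X'+z\beta'} ,
$$
where the correction is zero outside $I_n$. For $|z|=\delta(n+1)^{-M_1}$ with $M_1$ large, we have $|z\beta'|\le|X'|/2$ and $\|\tilde\vartheta-\vartheta\|_{C^k}\le\delta$.

By construction, $\tilde X''+\tilde U'\tilde X'+\mu_n\tilde X=0$. Thus $\tilde\phi=-\tilde X'/(\mu_n\tilde\pi)$ is an eigenfunction of the new trap, with $\tilde\phi'\tilde\pi=\tilde X$. The ratio $\tilde\phi/\phi_n$ lies between two positive constants. So $\tilde\phi$ has $n$ zeros and norm at most $C$, and $|b_n(\tilde\vartheta)|\ge|b_n+z|/C$. Choosing the sign of $z$ so that $zb_n\ge0$ proves (19).

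**All modes.** Start from $\vartheta=0$ and apply (19) for $n=1,2,\dots$, with
$$
\delta_1=\epsilon/4,\qquad\delta_{n+1}=\delta_n(n+1)^{-M}/(4C_1).
$$
The perturbations converge in $C^k$, and the steps after the $n$-th have total size at most $2\delta_{n+1}$. By (18), the limit satisfies
$$
|b_n|\ge\tfrac12\delta_n(n+1)^{-M}\ge e^{-Cn\ln(n+1)} .
$$
Since $\mu_n^{3/4}\ge cn^{9/8}$, this proves (16). ∎

## Appendix D. Removing a small deviation

We prove Lemma 5. Put $v=\dot\lambda$ and $f(t)=\rho_t(\cdot+\lambda_t)/\pi-1$. For bounded $v$, the function $f$ is the variational solution, continuous in $L^2(\pi)$, of
$$
\frac{\mathrm d}{\mathrm dt}\langle f,\varphi\rangle=-\langle f_x,\varphi'\rangle-v\langle1+f,\varphi'\rangle,\qquad\varphi\in H^1(\pi). \tag{20}
$$
Dropping the product of $v$ and $f$ gives the linear system $\dot f_n=-\mu_nf_n-b_nv$ for the modes $n\ge1$.

**The linear system.** Let $P_n(z)=z\prod_{i\ge1,\,i\ne n}(1-z/\mu_i)$. By (16), $|P_n(z)|\le e^{C|z|^{2/3}}$. Its $l$-th Taylor coefficient is therefore at most $C^l(l!)^{-3/2}$ in modulus.

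At $z=\mu_n$, the factors with $\mu_i>2\mu_n$ have product at least $e^{-C\mu_n^{2/3}}$. There are at most $C\mu_n^{2/3}$ other factors, each of modulus at least $c/\mu_n$. Hence $|P_n(\mu_n)|\ge e^{-C\mu_n^{3/4}}$.

For $0<\tau\le1$, take a Gevrey probability density $\zeta$ supported in $(0,\tau/2)$, with $|\zeta^{(l)}|\le(C/\tau)^{l+1}(l!)^{5/4}$. The series $P_n(\partial_s)\zeta$ converges uniformly and is bounded by $e^{C\tau^{-4}}$. Define
$$
\theta_n=\frac{P_n(\partial_s)\zeta}{P_n(\mu_n)\int e^{-\mu_ns}\zeta(s)\,\mathrm ds}.
$$
Integration by parts gives $\int_0^\tau e^{-\mu_is}\theta_n(s)\,\mathrm ds=\delta_{in}$ for all $i\ge0$. The control
$$
v(\tau-s)=\sum_{n\ge1}\frac{e^{-\mu_n\tau}f_n(0)}{b_n}\,\theta_n(s)
$$
therefore has zero integral and brings the linear system to rest at time $\tau$. Since $\int e^{-\mu_ns}\zeta\ge e^{-\mu_n\tau/2}$,
$$
\|v\|_\infty\le e^{C\tau^{-4}}\sum_ne^{C\mu_n^{3/4}-\mu_n\tau/2}\,\|f(0)\|\le\Gamma(\tau)\|f(0)\|,\qquad\Gamma(\tau)=e^{C'\tau^{-4}} .
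$$

**The full equation.** Use the same $v$ in (20), and let $\hat f$ be the difference between the full and linear solutions. The energy estimates are
$$
\frac{\mathrm d}{\mathrm dt}\|f\|^2\le\frac{v^2}2\big(1+\|f\|^2\big),\qquad\frac{\mathrm d}{\mathrm dt}\|\hat f\|^2\le\frac{v^2}2\|f\|^2 .
$$
If $\Gamma(\tau)\|f(0)\|\le1$, they give $\|f(\tau)\|=\|\hat f(\tau)\|\le C\,\Gamma(\tau)^2\|f(0)\|^2$.

Repeat this construction on consecutive intervals of length $\tau_i=\tau_1/i^2$, with $\tau_1\le1$ and $\sum\tau_i\le T'$. Let $a_i$ be the norm of $f$ at the start of the $i$-th interval. As long as $\Gamma(\tau_i)a_i\le1$, we have $a_{i+1}\le e^{Ki^8}a_i^2$, with $K$ depending on $\tau_1$. Hence
$$
\ln a_i\le2^{i-1}\Big(\ln a_1+K\sum_{l\ge1}l^8\,2^{-l}\Big).
$$
For $a_1$ small enough, induction gives $\Gamma(\tau_i)a_i\le1$ for all $i$, and $a_i\to0$. Thus $|v|\le1$, $\int v=0$, and $f$ vanishes at time $\sum\tau_i$. We set $v=0$ afterwards. ∎
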